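# Near-Optimal Poisoning Certificates for Every Dataset of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing defends against poisoning by training on noised subsamples and bounding how far an attacker can move their distribution. The bound of Rose and Oprea (2026) rests on joint convexity. With $n$ records and bags of size $k$, it certifies $O(n/k)$ corruptions whatever the dataset. We prove a *tempered* joint convexity inequality that contains theirs and accounts for the cover that nearby records give one another. For bagging with replacement it yields a certificate that is never weaker. For Gaussian, Laplace and flipping noise, our divergence bounds take randomized polynomial time in any ambient dimension. On every dataset of doubling dimension $D$, the resulting Hellinger bound is within a factor $O((C\log n)^{3D/2+2})$ of the exact worst case, whereas joint convexity can lose a factor of order $n$. On clustered data the certified budget rises to order $n/\sqrt k$. On Gaussian-mixture data whose variance is $v$ times that of the noise, our budget and the optimal one are both $n\,k^{-(2v+1)/(2v+2)+o(1)}$.

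## 1 Introduction

An attacker who edits part of a training set, and perhaps plants a trigger in a test input, can steer a model's predictions. Randomized smoothing protects against this with a proof. The learner sees a randomized version of its input, and a clear majority vote survives any attack that changes the law of that input only slightly.

Rose and Oprea (2026) give a general form of this defense. They draw a bag of records, noise the features and labels, and reduce certification to bounding $f$-divergences between two mixtures. Their main theorem (their Theorem 4.1) does this by joint convexity. As they show, joint convexity measures what an observer could detect if told which records were sampled. The learner is not told. If a corrupted record has many neighbors, its noisy copies are lost among theirs. Rose and Oprea leave open whether the dataset can be used to strengthen the certificate, and how subsampling trades off against noise.

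The exact certificate for a dataset involves every choice of records to corrupt and every way to move them. *Can it be nearly attained without searching over attacks?* We show that it can when the data have low intrinsic dimension. The idea is to divide the entire clean distribution among small groups of records, so that each group also hides behind its neighbors.

**Contributions.** We generalize the joint convexity bound (Theorem 4.1) and turn it into a certificate that is never weaker than the original (Theorem 4.2, Lemma 4.3). Our main result is that this certificate is near-optimal dataset by dataset (Theorem 4.4, Corollary 4.5). In bounded doubling dimension, it certifies at bag size $k$ every budget that any black-box certificate could certify from the same votes at bag size $k\cdot\mathrm{polylog}(n)$. A certificate that ignores the dataset can guarantee this only at bag size of order $k^2$. Finally, we determine the exponent of the subsampling–noise tradeoff for Gaussian-mixture data (Theorem 5.3).

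## 2 Background and related work

**Randomized smoothing for poisoning.** Following Cohen et al. (2019), certificates were derived for bagging (Jia et al., 2021), Gaussian training noise (Weber et al., 2023), and bagging with flipping noise (Zhang et al., 2022). Rose and Oprea (2026) unify these using the framework of Dvijotham et al. (2020), and Saxena et al. (2026) compose certificates through privacy profiles. None of these bounds depends on where the records lie. Certificates that inspect the learner (Mohgaonkar et al., 2026) use different information and are incomparable to ours.

**Divergences between mixtures.** Advanced joint convexity (Balle et al., 2018; Wang et al., 2023) and conditional couplings (Schuchardt et al., 2024) sharpen joint convexity for subsampled mechanisms. The idea that unchanged records mask a changed one underlies the privacy blanket (Balle et al., 2019; Takagi and Liew, 2026) and the clone method (Feldman et al., 2021). Ternary $\chi$-divergences (Wang et al., 2019) capture the quadratic gain from subsampling. We borrow the masking idea. These works bound a worst case over datasets, while we approximate the worst attack on a given dataset.

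**Per-instance privacy.** Wang (2019) and Thudi et al. (2024) give data-dependent guarantees for a given pair of neighboring datasets. We must control all corruptions of $m$ records at once, and we prove a matching lower bound.

## 3 Problem statement and preliminaries

### 3.1 Learning setup

The input is $w=(S,x_{\rm te})$, where $S$ consists of $n\ge3$ records $z_i=(x_i,y_i)$. Write $L=\log n$. Noising a record $z$ gives an output with density $p_z$, the product of a feature noise $\phi_{\mathcal X}$ and a label noise. Put
$$p_i=p_{z_i},\qquad N=\sum_ip_i,\qquad Q=N/n .$$
Bagging with replacement gives the mechanism $\mathcal M(w)=Q^{\otimes k}\otimes\phi_{\mathcal X}(x_{\rm te})$. A base predictor maps a draw from $\mathcal M(w)$ to a distribution over labels. Its expected output is the vector of *votes*.

### 3.2 Threat model

The attacker replaces at most $m$ records, each $z_i$ by an element of a set $B(z_i)\ni z_i$, and may perturb $x_{\rm te}$. We write $q=m/n$ and let $Q'$ denote the corrupted version of $Q$. Our certificate is sound for every noise. Its optimality is proved in the following settings, with features scaled so that the noise has unit scale.

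**Definition 3.1 (Standard settings).** The features are treated in one of three ways.

- **(G)** Noise $\mathcal N(0,I_d)$ on $\mathbb R^d$. The admissible shifts form an $\ell_p$ ball, $1\le p\le\infty$, whose longest vector has Euclidean length $r>0$.
- **(L)** Independent unit Laplace noise on $\mathbb R^d$. Admissible shifts have $\ell_1$ norm at most $r>0$.
- **(F)** Each of $d$ symbols from a finite alphabet is resampled uniformly at a rate in $(0,1)$. The attacker may change $r\ge1$ symbols.

Labels are either neither noised nor corrupted, or resampled at a rate in $(0,1)$, in which case they may also be corrupted.

The notation $\lesssim$ and the letter $C$ hide constants that depend only on $r$, the resampling rates, the alphabet size and the number of classes. They do not depend on $n,m,k,d$ or $S$.

### 3.3 Certified robustness

We identify measures with densities. Define
$$\widetilde D_\beta(\mu\|\nu)=\int(\mu-\beta\nu)_+,\qquad D_\beta=\widetilde D_\beta-(1-\beta)_+,\qquad h^2(\mu,\nu)=1-\int\sqrt{\mu\nu}.$$
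One pair *dominates* another if its hockey-stick profile $\beta\mapsto\widetilde D_\beta$ is at least as large on $[0,\infty)$. We use two results of Zhu et al. (2022, Lemma 9 and Theorem 10).

- A function $T$ is the profile of some pair if and only if it is convex and nonincreasing, with $T(0)=1$ and $T(\beta)\ge(1-\beta)_+$.
- Domination is preserved under products.

Let $(\mu_{\rm rec},\nu_{\rm rec})$ dominate every $(p_{z'},p_z)$ with $z'\in B(z)$. Let $(\mu_{\rm te},\nu_{\rm te})$ do the same for the noised test input.

Suppose the top class has vote at least $\theta_a$ and each other class at most $\theta_b$, where $0<\theta_b<\theta_a$ and $\theta_a+\theta_b\le1$. The *margin* of a pair $(\mu,\nu)$ is
$$1-U(1-\theta_a)-U(\theta_b),\qquad U(\theta)=\inf_{\beta\ge0}\big[\beta\theta+\widetilde D_\beta(\mu\|\nu)\big].$$
Every $g$ with values in $[0,1]$ satisfies $\mu(g)\le U(\nu(g))$. So the prediction survives an attack $w'$ whenever some pair dominating $(\mathcal M(w'),\mathcal M(w))$ has positive margin. This is the hockey-stick certificate of Dvijotham et al. (2020). We assume that $(\mu_{\rm te},\nu_{\rm te})$ has margin $\gamma>0$. Without a trigger, $\gamma=\theta_a-\theta_b$.

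Call $m$ *safe* if, for every base predictor with these votes, the top class remains the strict winner under every attack. Let $m^\star(k)$ be the largest safe budget for the given $S$. No certificate using only $S$, the mechanism and the vote bounds can exceed it. It is governed by
$$\tau^\star(m)=\sup_{Q'}h^2(Q',Q).$$

**Lemma 3.2.** (i) If $8k\,h^2(\mu,\nu)<\gamma^2$, then $(\mu^{\otimes k}\otimes\mu_{\rm te},\nu^{\otimes k}\otimes\nu_{\rm te})$ has positive margin. (ii) If $m$ is safe at bag size $k$, then $k\,\tau^\star(m)\le\log(1/\theta_b)$.

## 4 Methodology

We leave the training procedure unchanged and improve only its analysis.

### 4.1 Certifying predictions: overview

In the standard settings, the bound of Rose and Oprea amounts to dominating each of the $k$ draws by
$$(\mu_0,\nu_0)=\big((1-q)\delta_\perp+q\mu_{\rm rec},\ (1-q)\delta_\perp+q\nu_{\rm rec}\big),$$
where $\perp$ is an extra symbol announcing a clean draw. We replace this pair by one adapted to $S$.

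### 4.2 Computing divergence bounds

Let $f:\mathbb R\to(-\infty,\infty]$ be a closed convex function that is finite on $(0,\infty)$, with $f(1)=0$. Every generator extends to such a function. Its perspective is
$$g_f(a,b)=\sup_{u\in\operatorname{dom}f^*}\,[ua-f^*(u)b]\qquad(a\in\mathbb R,\ b\ge0).$$
It is sublinear, equals $bf(a/b)$ for $b>0$, and satisfies $D_f(\mu\|\nu)=\int g_f(\mu,\nu)$.

**Theorem 4.1 (Tempered joint convexity).** Let $\mu=\sum_j\pi_j\mu_j$ and $\nu=\sum_j\pi_j\nu_j$ be finite mixtures with shared weights. Partition the indices into groups $c$, and put $\bar\mu_c=\sum_{j\in c}\pi_j\mu_j$ and $\bar\nu_c=\sum_{j\in c}\pi_j\nu_j$. For $\alpha\in(0,1]$ let $\lambda_c=\bar\nu_c^{\,\alpha}/\sum_{c'}\bar\nu_{c'}^{\,\alpha}$, with $\lambda_c\nu=0$ where $\nu=0$. Then
$$D_f(\mu\|\nu)\le\sum_c\int g_f\big(\lambda_c\nu+\bar\mu_c-\bar\nu_c,\ \lambda_c\nu\big).$$
If $\alpha=1$ and $D_f(\mu_j\|\nu_j)\le\delta_c$ for all $j\in c$, the right side is at most $\sum_c\delta_c\sum_{j\in c}\pi_j$.

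The last sentence recovers the theorem of Rose and Oprea. At $\alpha=1$ each group keeps its own clean mass. At small $\alpha$ a sparse group receives a substantial share of the mass around it. The first argument of $g_f$ may then be negative, which is why $f$ is defined on the whole line.

Now partition the records into *cells* $c$ of sizes $n_c$. Put
$$N_c=\sum_{i\in c}p_i,\qquad \lambda_c=\frac{N_c^\alpha}{\sum_{c'}N_{c'}^\alpha},\qquad R_c=\lambda_cN .$$
Let $\mathcal S_m$ be the set of integer vectors with $0\le s_c\le n_c$ and $\sum_cs_c\le m$.

**Theorem 4.2 (Reduction to single records).** For every noise and every admissible $Q'$,
$$D_f(Q'\|Q)\le\frac1n\max_{s\in\mathcal S_m}\sum_cF_{f,c}(s_c),\qquad F_{f,c}(s)=\sup_{i\in c,\ z'\in B(z_i)}\int g_f\big(R_c+s(p_{z'}-p_i),R_c\big).$$

Each $F_{f,c}$ involves the move of a single record. The outer maximum is a knapsack problem, which dynamic programming solves in $O(nm)$ steps.

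### 4.3 Bounding component divergences

To generate $D_\beta$, take $f(u)=(u-\beta)_+$ for $\beta\ge1$ and $f(u)=(\beta-u)_+$ for $\beta<1$. Write $t=|\beta-1|$ and $B_c=\bigcup_{i\in c}B(z_i)$. With the sign $\pm$ being that of $\beta-1$,
$$F_{\beta,c}(s)=\sup_{i,z'}\int\big(\pm s(p_{z'}-p_i)-tR_c\big)_+\ \le\ \sup_{z\in B_c}\int(sp_z-tR_c)_+ .\tag{1}$$

**The certificate.** Fix the cells and set $\alpha=1/(2L)$.

1. For each order $\beta=1\pm2^{-j}$ with $1\le j\le\lceil2\log_2n\rceil$, take upper bounds $\widehat F_{\beta,c}\ge F_{\beta,c}$. Compute $\tau_\beta=\frac1n\max_{s\in\mathcal S_m}\sum_c\widehat F_{\beta,c}(s_c)$.
2. Let $T$ be the greatest convex function that lies below the profile of $(\mu_0,\nu_0)$ and satisfies $T(\beta)\le(1-\beta)_++\tau_\beta$ at these orders. Let $(\hat\mu,\hat\nu)$ have profile $T$.
3. Certify $m$ if $(\hat\mu^{\otimes k}\otimes\mu_{\rm te},\hat\nu^{\otimes k}\otimes\nu_{\rm te})$ has positive margin.

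Let $\hat m(k)$ be the largest certified budget.

**Lemma 4.3.** The pair $(\hat\mu,\hat\nu)$ exists, dominates every $(Q',Q)$, and is dominated by $(\mu_0,\nu_0)$. Hence the certificate is sound and is never weaker than the one based on $(\mu_0,\nu_0)$.

**Numerical computation.** Step 3 is a one-dimensional convolution. For any noise and any $\beta'\ge0$ on the same side of $1$ as $\beta$, the identity $\pm(p_{z'}-p_i)=\pm(p_{z'}-\beta'p_i)+|\beta'-1|p_i$ gives
$$F_{\beta,c}(s)\le s\,D_{\beta'}(\mu_{\rm rec}\|\nu_{\rm rec})+\max_{i\in c}\int\big(s|\beta'-1|p_i-tR_c\big)_+ .$$
This has no hidden constants and needs no search over perturbations. Appendix C gives the bounds that we use for the next theorem.

### 4.4 Near-optimality

From now on, each cell has a single label. In (G) and (L), its features have Euclidean diameter at most $\eta$, where $0<\eta\le\sqrt L$. In (F), its records are identical and $\eta=0$. Define the distortion and the *overlap number* by
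$$\Gamma=e^{4\eta\sqrt L},\qquad \kappa=\max_c\sum_{c'}\Big(\max_{i\in c,\,j\in c'}\int\sqrt{p_ip_j}\Big)^{1/L}\ \ge1 .$$
Also define
$$\Psi(H)=\int\frac{H^2}{N+|H|},\qquad A_c(s)=\sup_{z\in B_c}\Psi(sp_z),\qquad V(m)=\max_{s\in\mathcal S_m}\sum_cA_c(s_c).$$
Suppose $s$ copies of $z$ were added to $S$. Then $\Psi(sp_z)/s$ is the average posterior probability with which their output is traced back to them.

**Theorem 4.4 (Main theorem).** In each standard setting, for every dataset and every such partition, the following hold.

1. For $1\le m\le n$,
$$\Gamma^{-4}\,V(m)\ \lesssim\ n\,\tau^\star(m)\ \lesssim\ \kappa L\,V(m).$$
2. Bounds $\widehat F$ can be computed with $\mathrm{poly}(n,d,\log(1/\zeta))$ real operations and noise draws so that, with probability $1-\zeta$, they are all valid and
$$\tau^\star(m)\le h^2(\hat\mu,\hat\nu)\le K\,\tau^\star(m)\quad\text{for all }m,\qquad K=C\kappa\Gamma^4L^2 .$$
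3. On that event, for every $k$,
$$m^\star(k')\le\hat m(k)\le m^\star(k),\qquad k'=\big\lceil9K\gamma^{-2}\log(1/\theta_b)\,k\big\rceil .$$

To bound $\kappa$, equip the features with the metric
$$\operatorname{dist}(x,x')=\Big(-\log\int\sqrt{\phi_{\mathcal X}(x)\phi_{\mathcal X}(x')}\Big)^{1/2}.$$
In (G) this is a multiple of the Euclidean distance. The *doubling dimension* of $\{x_i\}$ is the least $D$ such that every ball in this set is covered by $2^D$ balls of half the radius.

**Corollary 4.5.** A greedy partition achieves $K\lesssim(C\log n)^{3D/2+2}$. Thus $K$ is polylogarithmic for bounded $D$, and $K=n^{o(1)}$ for $D=o(\log n/\log\log n)$, in any ambient dimension.

## 5 Evaluation

Our evaluation is analytic. Throughout, $\theta_a,\theta_b,\gamma$ are fixed. Proofs are in Appendix D.

### 5.1 Comparison with prior works

**Proposition 5.1.** In (G) or (L), a budget that is safe for all datasets of size $n$ satisfies $m\lesssim(n/k)\log(1/\theta_b)$.

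This limit applies to every black-box certificate for this mechanism that ignores the dataset. It therefore covers those of Rose and Oprea and of Saxena et al.

**Proposition 5.2 (Clustered data).** Consider (G) without label noise, in any dimension. Suppose $S$ splits into single-label cells of diameter at most $\eta$, each containing at least $\pi n$ records. Then Theorem 4.2 gives $\tau^\star(m)\le e^{(\eta+r)^2}q^2/\pi$, and it certifies every
$$m<\gamma\,e^{-(\eta+r)^2/2}\,n\sqrt{\pi/(8k)} .$$

With a single cell, this is essentially the ternary $\chi^2$ effect of Wang et al. (2019). Since $h^2(\mu_0,\nu_0)\gtrsim q$, joint convexity loses a factor of order $n/m$ on such data. For fixed $\pi,\eta$ and large $n$, the two propositions show that a dataset-independent certificate can satisfy part 3 of Theorem 4.4 only with $k'=\Omega(k^2)$.

Theorem 4.4 also identifies when there is nothing to gain. Its lower bound does not involve $\kappa$. Taking singleton cells shows that $\tau^\star(m)\gtrsim q$ whenever $m$ records have $\Psi(p_i)\gtrsim1$. Joint convexity is then tight up to a constant.

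### 5.2 Subsampling versus noise

**Theorem 5.3 (Gaussian-mixture data).** Consider (G) without label noise, and fix $d$, $v>0$ and $a\in(0,1]$. Draw the records independently, with fixed class probabilities and with features distributed as $\mathcal N(\bar x_y,vI_d)$ in class $y$, for fixed means $\bar x_y$. Let $k=\lfloor n^a\rfloor$, and use the certificate of Corollary 4.5. With probability tending to one, both $\hat m(k)$ and $m^\star(k)$ equal
$$n\,k^{-\frac{2v+1}{2v+2}+o(1)} .$$

Here $v$ is the ratio of data variance to noise variance. The exponent moves from $1$ to $1/2$ as the noise grows. The gain over dataset-independent certificates is $k^{1/(2v+2)+o(1)}$, which is polynomial at every noise level. The exponent equals $(1+\varrho^2)/2$ for $\varrho^2=v/(v+1)$, as Gaussian hypercontractivity (Nelson, 1973) would suggest.

## 6 Conclusion

Tempering the joint convexity bound lets a poisoning certificate use the overlap between records. For data of bounded doubling dimension, this determines the worst-case Hellinger divergence up to polylogarithmic factors in polynomial time.

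**Limitations and open questions.** We ran no experiments and did not optimize constants, which depend on the ratio $r$ of attack size to noise. We expect no gain on raw images under light noise, where records are easy to re-identify. Part 3 of Theorem 4.4 measures the loss in bag size, and does not assert a multiplicative approximation of $m^\star(k)$ on every dataset. Near-optimal certificates for uniform noise, for sampling without replacement, and for doubling dimension $\Omega(\log n)$ remain open.

## A Deferred proofs

**Proof of Lemma 3.2.** (i) Replacing $\mu^{\otimes k}$ by $\nu^{\otimes k}$ changes each $\widetilde D_\beta$ by at most $\mathrm{TV}(\mu^{\otimes k},\nu^{\otimes k})\le\sqrt{2kh^2(\mu,\nu)}$. After this replacement the margin is $\gamma$. So the original margin is at least $\gamma-2\sqrt{2kh^2}>0$.

(ii) Suppose $kh^2(Q',Q)>\log(1/\theta_b)$, and let $E=\{Q'^{\otimes k}>Q^{\otimes k}\}$. Then
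$$Q^{\otimes k}(E)+Q'^{\otimes k}(E^c)=\int\min(Q^{\otimes k},Q'^{\otimes k})\le(1-h^2)^k<\theta_b<\tfrac12 .$$
Consider the predictor that outputs a second class on $E$ and the top class elsewhere. It satisfies the vote bounds, and the attack changes its prediction. ∎

**Proof of Theorem 4.1.** Pointwise, $\nu=\sum_c\lambda_c\nu$ and $\mu=\sum_c(\lambda_c\nu+\bar\mu_c-\bar\nu_c)$. Apply subadditivity of $g_f$ and integrate. The integrals are well defined because $g_f$ has a linear minorant. If $\alpha=1$, then $\lambda_c\nu=\bar\nu_c$, and the $c$-th term is $\int g_f(\bar\mu_c,\bar\nu_c)\le\sum_{j\in c}\pi_jD_f(\mu_j\|\nu_j)$. ∎

**Proof of Theorem 4.2.** Suppose the attack changes $s_c$ records of cell $c$, adding $H_c$ to $N$. Theorem 4.1 and homogeneity give
$$nD_f(Q'\|Q)\le\sum_c\int g_f(R_c+H_c,R_c).$$
Terms with $s_c=0$ vanish. Otherwise $H_c$ is the average of $s_c(p_{z_i'}-p_i)$ over the changed records. By convexity the term is at most $F_{f,c}(s_c)$. ∎

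**Proof of Lemma 4.3.** The profile of each $(Q',Q)$ is convex. It lies below the profile of $(\mu_0,\nu_0)$ by the case $\alpha=1$ of Theorem 4.1, and it meets the other constraints by Theorem 4.2. Hence it lies below $T$. In particular $(1-\beta)_+\le T(\beta)\le1$. A bounded convex function on $[0,\infty)$ is nonincreasing, so $T$ is a profile. The remaining claims follow because products preserve domination. ∎

## B Tightness of certificates

We have $\Psi(H)=\int N\psi(H/N)$ with $\psi(u)=u^2/(1+|u|)$, where the integrand is read as $|H|$ on $\{N=0\}$. The function $\psi$ is convex, increases with $|u|$, and satisfies $\psi(bu)\le b^2\psi(u)$ for $b\ge1$. Hence $\Psi$ is convex and
$$\Psi(H+H')\le2\Psi(H)+2\Psi(H').$$
For a probability density $p$ and $1\le s\le n$, Cauchy–Schwarz gives
$$\Psi(sp)\ge\frac{s^2}{n+s}\ge\frac s{2n}.\tag{2}$$
A set $E$ contributes at most $s\,p(E)$ to $\Psi(sp)$. So, by (2), *discarding a set with $p(E)\le1/(4n)$ loses at most half of $\Psi(sp)$.*

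In the standard settings, $z\in B(z_i)$ implies $p_z\ll p_i$ and $\int p_z^2/p_i\lesssim1$. By Cauchy–Schwarz,
$$p_z(E)\lesssim p_i(E)^{1/2}.\tag{3}$$

### B.1 Upper bound

**Lemma B.1.** For $0<t=|\beta-1|\le1/2$, we have $F_{\beta,c}(s)\lesssim\kappa A_c(s)/t$.

*Proof.* Where $N_c>0$, we have $1/\lambda_c=\sum_{c'}(N_{c'}/N_c)^\alpha$. Since $\alpha L=1/2$, Minkowski's inequality gives
$$\Big(\int N_c\lambda_c^{-L}\Big)^{1/L}\le\sum_{c'}\Big(\int\sqrt{N_cN_{c'}}\Big)^{1/L}\le(n^2)^{1/L}\kappa=e^2\kappa .$$
The second step uses $\sqrt{N_cN_{c'}}\le\sum_{i\in c,j\in c'}\sqrt{p_ip_j}$.

Let $E$ be the set where $N_c=0$ or $\lambda_c<1/(e^4\kappa)$. Markov's inequality gives $\int_EN_c\le e^{-2L}=n^{-2}$. By (3), $p_z(E)\lesssim1/n$ for all $z\in B_c$.

Off $E$ we have $tR_c\ge t'N$, where $t'=t/(e^4\kappa)\le1$. For $x\ge0$,
$$(x-t'N)_+\le\frac2{t'}\cdot\frac{x^2}{N+x},$$
because $x>t'N$ implies $N+x\le2x/t'$. Now (1) gives $F_{\beta,c}(s)\lesssim\kappa A_c(s)/t+s/n$, and (2) absorbs the last term. ∎

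**Lemma B.2.** Suppose $D_\beta(\mu\|\nu)\le\epsilon/|\beta-1|$ at the orders in step 1 of the certificate. Then $h^2(\mu,\nu)\lesssim\epsilon L+n^{-2}$.

*Proof.* Integrating pointwise in $\beta$ gives the standard identity
$$h^2=\frac14\int_0^\infty D_\beta\,\beta^{-3/2}\,d\beta.\tag{4}$$
The function $D_\beta$ is at most $1$. It is nonincreasing on $[1,\infty)$, and it is nondecreasing and convex on $[0,1]$, with $D_0=0$. Let $J=\lceil2\log_2n\rceil$ and split the integral.

- The range $|\beta-1|\le2^{-J}$ contributes $O(n^{-2})$.
- Each range $2^{-j}\le|\beta-1|\le2^{1-j}$, for $2\le j\le J$, contributes $O(\epsilon)$.
- For $\beta\ge3/2$ we have $D_\beta\le2\epsilon$, and for $\beta\le1/2$ we have $D_\beta\le2\beta D_{1/2}\le4\beta\epsilon$. These ranges contribute $O(\epsilon)$. ∎

### B.2 Attacking one cell

Let $W_c(s)$ be the supremum of $\Psi(H)$ over all changes $H$ to $N$ obtained by corrupting at most $s$ records of $c$.

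**Lemma B.3.** For $1\le s\le n_c$, we have $A_c(s)\lesssim\Gamma^4W_c(s)$.

*Proof.* **Comparing records.** We claim that for $i\in c$ and nonempty $I\subseteq c$,
$$\sum_{j\in I}p_j\ge|I|\,p_i/\Gamma\quad\text{outside a set of $p_i$-measure at most }n^{-3}.\tag{5}$$
In (F) the densities coincide. In (G) and (L), for $u\ge1$,
$$\int p_i(p_i/p_j)^u\le\exp\big(u^2\|x_i-x_j\|_2^2\big).$$
In (G) the left side equals $\exp(u(u+1)\|x_i-x_j\|_2^2/2)$. In (L), a coordinate in which the records differ by $b\ge0$ adds to $\log(p_i/p_j)$ an independent term in $[-b,b]$ with mean $b+e^{-b}-1\le b^2/2$. Hoeffding's lemma then gives the bound.

Take $u=\sqrt L/\eta$ and $Z=|I|^{-1}\sum_{j\in I}p_i/p_j$. By Jensen's inequality $\int p_iZ^u\le n$, so $p_i(Z>\Gamma)\le n\,\Gamma^{-u}=n^{-3}$. The arithmetic–harmonic mean inequality gives $\sum_{j\in I}p_j\ge|I|p_i/Z$, which proves (5).

**Removing mass.** We next show that
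$$\Psi(sp_i)\lesssim\Gamma^2W_c(s)\qquad\text{for all }i\in c.\tag{6}$$
Fix a set $I\subseteq c$ of $s$ records, and let $\xi$ denote the feature part of the output.

In (G), let $\Delta$ be an admissible shift of length $r$. In (L), let $\Delta=re_1$. Sort $I$ by $\langle x_j,\Delta\rangle$. Let $I_-$ and $I_+$ be the first and last $\lceil s/2\rceil$ records, and let $b$ be a median value. Let $H_-$ be the change from shifting $I_-$ by $-\Delta$, and $H_+$ the change from shifting $I_+$ by $\Delta$.

On $\{\langle\xi,\Delta\rangle\ge b\}$, the first attack multiplies each $p_j$ with $j\in I_-$ by at most $e^{-r^2/2}$ in (G), and by $e^{-r}$ in (L). Hence $|H_-|\gtrsim\sum_{j\in I_-}p_j$ there. Symmetrically, $|H_+|\gtrsim\sum_{j\in I_+}p_j$ on the complement. By (5),
$$sp_i\lesssim\Gamma\max(|H_-|,|H_+|)$$
outside a set of $p_i$-measure at most $2n^{-3}\le1/(4n)$. Discarding that set proves (6).

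In (F), let $\sigma$ be the first symbol of $x_i$. For each $\sigma'\ne\sigma$, change this symbol to $\sigma'$ in all of $I$. The resulting change satisfies $|H|\gtrsim sp_i$ on outputs whose first symbol is $\sigma$ or $\sigma'$. These boundedly many sets cover all outputs, which proves (6).

**Adding mass.** Let $z\in B(z_i)$ with $i\in c$. Apply the move $z_i\mapsto z$, with the same shift and the same new label, to every record of $I$. This gives densities $p_j'$ and a change $H=\sum_Ip_j'-\sum_Ip_j$. The moved records have the same relative positions as before, so (5) holds for them, with $p_z$ in place of $p_i$. Therefore
$$\Psi(sp_z)\le2\Gamma^2\,\Psi\Big(\sum_Ip_j'\Big)\le4\Gamma^2\Big(\Psi(H)+\Psi\Big(\sum_Ip_j\Big)\Big).$$
We have $\Psi(H)\le W_c(s)$, and $\Psi(\sum_Ip_j)\le\max_{j\in I}\Psi(sp_j)$ by convexity. Now apply (6). ∎

### B.3 Combining attacks

Attacks on different cells could cancel. The next lemma shows that a random half of them retains a constant fraction of their total effect. It is similar in spirit to the Hellinger inequalities of Jayram (2009).

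**Lemma B.4.** If $H_c\ge-N_c$ for every $c$, then some set $\mathcal A$ of cells satisfies
$$\Psi\Big(\sum_{c\in\mathcal A}H_c\Big)\ge\frac1{16}\sum_c\Psi(H_c).$$

*Proof.* Include each cell independently with probability $1/2$. We compare the integrands pointwise in expectation. Where $N=0$, all $H_c$ are nonnegative and the integrand is linear, so the ratio is $1/2$.

Elsewhere put $u_c=H_c/N$, $P=\sum_c(u_c)_+$ and $X=\sum_{c\in\mathcal A}u_c$. The negative parts of the $u_c$ sum to at most $1$.

If $P\le3$, then $|X|\le3$, and
$$\mathbb E\psi(X)\ge\tfrac14\mathbb EX^2\ge\tfrac1{16}\sum_cu_c^2\ge\tfrac1{16}\sum_c\psi(u_c).$$
If $P>3$, then $\mathbb EX\ge(P-1)/2\ge1$, and
$$\mathbb E\psi(X)\ge\psi(\mathbb EX)\ge\frac{P-1}4\ge\frac{P+1}8\ge\frac18\sum_c|u_c|\ge\frac18\sum_c\psi(u_c).$$
Integrate, and choose an outcome that is at least the mean. ∎

### B.4 Proof of Theorem 4.4

**Part 1.** If $nQ'=N+H$, then
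$$n\,h^2(Q',Q)=\frac12\int\frac{H^2}{(\sqrt{N+H}+\sqrt N)^2}\ge\frac18\Psi(H).$$
Fix $s\in\mathcal S_m$. In each cell choose an attack on at most $s_c$ records with $\Psi(H_c)\ge W_c(s_c)/2$. Any subfamily of these attacks is admissible. Lemmas B.4 and B.3 therefore give $n\tau^\star(m)\gtrsim\Gamma^{-4}\sum_cA_c(s_c)$, which is the lower bound.

For the upper bound, Theorem 4.2 and Lemma B.1 let us apply Lemma B.2 to each $(Q',Q)$ with $\epsilon=C\kappa V(m)/n$. The term $n^{-2}$ is absorbed, since $V(m)\ge1/(2n)$ by (2).

**Part 2.** Lemma C.1 below computes numbers with $A_c(s)\le\widehat A_c(s)\lesssim LA_c(s)$. Set $\widehat F_{\beta,c}(s)=C\kappa\widehat A_c(s)/t$, with the constant from Lemma B.1, and $\widehat F_{\beta,c}(0)=0$. The overlap number is computable from the closed forms in Appendix C.2. These bounds are valid, and $\tau_\beta\lesssim\kappa LV(m)/(nt)$. Lemma B.2 and part 1 give
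$$h^2(\hat\mu,\hat\nu)\lesssim\kappa L^2V(m)/n\lesssim\kappa\Gamma^4L^2\,\tau^\star(m).$$
The inequality $\tau^\star(m)\le h^2(\hat\mu,\hat\nu)$ follows from Lemma 4.3 and (4).

**Part 3.** Soundness gives $\hat m(k)\le m^\star(k)$. Let $m=m^\star(k')$. By Lemma 3.2(ii) and part 2,
$$8k\,h^2(\hat\mu,\hat\nu)\le8kK\log(1/\theta_b)/k'<\gamma^2 .$$
By Lemma 3.2(i), $m$ is certified. ∎

## C Bounding divergences

### C.1 Estimating the single-record terms

**Lemma C.1.** With $\mathrm{poly}(n,d,\log(1/\zeta))$ operations one can compute numbers $\widehat A_c(s)$ such that, with probability $1-\zeta$, we have $A_c(s)\le\widehat A_c(s)\lesssim LA_c(s)$ for all $c$ and $s$.

*Proof.* It suffices to estimate $\sup_{z\in B(z_i)}\Psi(sp_z)$ for each $i$ and $s$, and then take a union bound.

In (L) and (F), $p_z/p_i$ is bounded above and below by positive constants. So the supremum is within a constant factor of $\Psi(sp_i)$. The quantity $\Psi(sp_i)/s$ is the mean under $p_i$ of $sp_i/(N+sp_i)\in[0,1]$, and it is at least $1/(2n)$. By Chernoff's bound, $O(n\log(n/\zeta))$ draws estimate it within a factor $2$.

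In (G) we must also maximize over shifts. First we remove the labels. Without label noise, only records labeled $y_i$ matter. With label noise, all label probabilities lie between positive constants, so ignoring labels changes $\Psi$ by a constant factor.

Translate so that $x_i=0$, and let $\varphi_\Delta$ be the density of $\mathcal N(\Delta,I)$, with $\varphi=\varphi_0$. The function
$$Y(\xi)=N(\xi)/\varphi(\xi)=\sum_je^{\langle\xi,x_j\rangle-\|x_j\|_2^2/2}$$
is convex, is at least $1$, and has $\varphi$-mean at most $n$. For $0\le l\le\lceil3\log_2n\rceil$, consider the convex set $\mathcal K_l=\{Y\le2^l\}$. Let $u_l=\varphi(\mathcal K_l)$. When $u_l>0$, let $\bar\xi_l$ be the mean of $\varphi$ conditioned on $\mathcal K_l$, and put
$$b_l=\exp\max_{\Delta}\langle\bar\xi_l,\Delta\rangle\ge1,\qquad a_l=u_l\min\big(sb_l,\ 2^{-l}s^2b_l^2\big).$$
The maximum is over admissible shifts, so it is a multiple of the dual norm of $\bar\xi_l$. We claim that
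$$\max_la_l\ \lesssim\ \sup_\Delta\Psi(s\varphi_\Delta)\ \lesssim\ \sum_{l:\,u_l\ge n^{-2}}a_l+\frac sn.\tag{7}$$

A convolution of log-concave functions is log-concave (Prékopa, 1973). So $\Delta\mapsto\log\varphi_\Delta(\mathcal K_l)$ is concave. Its gradient at $0$ is $\bar\xi_l$, and hence $\varphi_\Delta(\mathcal K_l)\le u_le^{\langle\bar\xi_l,\Delta\rangle}$ for all $\Delta\in\mathbb R^d$. For admissible $\Delta$ and $\Lambda=\varphi_\Delta/\varphi$, this gives
$$\int_{\mathcal K_l}\varphi\Lambda\le u_lb_l,\qquad\int_{\mathcal K_l}\varphi\Lambda^2=e^{\|\Delta\|_2^2}\varphi_{2\Delta}(\mathcal K_l)\le e^{r^2}u_lb_l^2.\tag{8}$$

*Upper bound in (7).* The integrand of $\Psi(s\varphi_\Delta)$ is $\varphi\,(s\Lambda)^2/(Y+s\Lambda)$. On $\mathcal K_l\setminus\mathcal K_{l-1}$, with $\mathcal K_{-1}=\emptyset$, it is at most $\varphi\min(s\Lambda,2^{1-l}s^2\Lambda^2)$. By (8), this set contributes $O(a_l)$. The levels with $u_l<n^{-2}$ are nested, so their union has $\varphi$-measure at most $n^{-2}$. By Markov's inequality, so does the complement of the last level. By (3), these two sets contribute $O(s/n)$.

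*Lower bound in (7).* Choose $\Delta$ attaining $b_l$. Under $\varphi$ conditioned on $\mathcal K_l$, Jensen's inequality gives $\mathbb E\Lambda\ge e^{-r^2/2}b_l$, and (8) gives $\mathbb E\Lambda^2\le e^{r^2}b_l^2$. By the Paley–Zygmund inequality, $\Lambda\ge e^{-r^2/2}b_l/2$ with conditional probability at least $e^{-2r^2}/4$. Since $Y\le2^l$ on $\mathcal K_l$, this event contributes $\Omega(a_l)$.

*Estimation.* Each $u_l$, and each coordinate of $\int_{\mathcal K_l}\xi\varphi$, is the mean of a variable with second moment at most $1$. Median-of-means estimation gives any inverse-polynomial accuracy at polynomial cost. Keep the levels whose estimated mass is at least $n^{-2}/2$. These include all levels with $u_l\ge n^{-2}$. For each kept level we obtain $u_l$ within a factor $2$ and $\bar\xi_l$ within Euclidean distance $1$. This determines $b_l$ within a factor $e^r$, and $a_l$ within a constant factor. Output a suitable constant times the sum of $s/n$ and the estimated $a_l$. There are $O(L)$ levels, so (7) and (2) finish the proof. ∎

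### C.2 Proof of Corollary 4.5

In (G), $\operatorname{dist}^2=\|x-x'\|_2^2/8$. In (F), $\operatorname{dist}^2$ is a constant times the Hamming distance. In (L),
$$\operatorname{dist}^2=\sum_l\omega(|x_l-x'_l|),\qquad\omega(b)=\frac b2-\log\Big(1+\frac b2\Big)=\frac{b^2}4\int_0^1\frac{u\,du}{1+ub/2}.$$
Here $\omega$ increases and $\omega(b)/b^2$ decreases. So $\sqrt\omega$ is subadditive, and $\operatorname{dist}$ is a metric. Also $\omega(b)\ge\omega(1)b^2$ for $b\le1$.

Let $\delta=c_0/\sqrt L$ for a small constant $c_0$. Within each label, greedily choose a maximal $\delta$-separated set of centers, and assign each record to a nearest center. The cells have $\operatorname{dist}$-diameter at most $2\delta$. For small $c_0$ we may thus take $\eta=L^{-1/2}$ in (G) and (L), and the cells consist of identical records in (F). Hence $\Gamma\le e^4$.

By the doubling property, a ball of radius $R\ge\delta$ contains at most $(4R/\delta)^D$ centers of each label. A cell whose center is at distance $u$ from that of $c$ contributes at most $\exp(-(u-2\delta)_+^2/L)$ to the sum defining $\kappa$. Grouping cells by $j=\lfloor(u-2\delta)_+/\sqrt L\rfloor$ gives
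$$\kappa\lesssim\sum_{j\ge0}\Big(\frac{4(j+2)\sqrt L}\delta\Big)^De^{-j^2}\lesssim\big(CL\sqrt{D+1}\big)^D.$$
Every set of $n$ points has $D\le\log_2n$. So $\kappa\lesssim(CL)^{3D/2}$, and $K\lesssim(CL)^{3D/2+2}$. ∎

## D Proofs for the evaluation

**Proof of Proposition 5.1.** Place $m$ records at $0$ and the others at a point $x$, all with the same label. Shift the first group by an admissible $\Delta$ of Euclidean length $r$. Let $h_0^2\gtrsim1$ be the squared Hellinger distance for that shift of a single record. As $\|x\|\to\infty$, subadditivity of the square root gives $\int\sqrt{QQ'}\le1-qh_0^2+o(1)$. Lemma 3.2(ii) then gives $kqh_0^2\le\log(1/\theta_b)$. ∎

**Proof of Proposition 5.2.** Apply Theorem 4.2 with $\alpha=1$ and $f(u)=(u-1)^2$, so that $R_c=N_c$. We have $1/N_c\le n_c^{-2}\sum_{j\in c}1/p_j$ and $\int\varphi_x^2/\varphi_{x'}=e^{\|x-x'\|_2^2}$. Hence
$$F_{f,c}(s)\le s^2\sup_{i,z'}\int\frac{p_{z'}^2+p_i^2}{N_c}\le\frac{2s^2e^{(\eta+r)^2}}{n_c}.$$
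Therefore $h^2(Q',Q)\le\frac12\chi^2(Q'\|Q)\le e^{(\eta+r)^2}q^2/\pi$. Apply Lemma 3.2(i) to each $(Q',Q)$. ∎

**Proof of Theorem 5.3.** Put $g=2v/(2v+1)$. Fix $u\in(0,1)$ and let $m=\lfloor n^{1-u}\rfloor$. We show that, with probability tending to one,
$$\tau^\star(m)=n^{o(1)}q^{2-g}.\tag{9}$$
This suffices. We have $D=O(d)$, so $K$ is polylogarithmic. By Lemma 3.2, for large $n$ the budget $m$ is certified if $u>a/(2-g)$ and is unsafe if $u<a/(2-g)$. Finally, $1/(2-g)=(2v+1)/(2v+2)$.

To prove (9), apply part 1 of Theorem 4.4 with the cells given by a grid of unit cubes within each class. Then $\Gamma$ and $\kappa$ are $n^{o(1)}$, so it is enough to show $V(m)=n^{1+o(1)}q^{2-g}$. Different classes have disjoint output supports, so we may treat one class, centered at $0$.

Write $\pi(x)=e^{-\|x\|^2/(2v)}$. All points below have norm $O(\sqrt L)$, so moving them by $O(1)$ changes each Gaussian factor by $n^{o(1)}$. Gaussian tail bounds and Chernoff's bound give the following with probability tending to one.

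- Only $n^{o(1)}$ cubes are occupied.
- An occupied cube at $x$ has $\pi(x)\ge n^{-1-o(1)}$ and $n_c\le n^{1+o(1)}\pi(x)$.
- Every cube with $n\pi(x)\ge n^{\Omega(1)}$ has $n_c=n^{1+o(1)}\pi(x)$.

*Upper bound.* Let $c$ be an occupied cube at $x$, and let $c'$ be the cube at $gx$. Since $\pi(gx)=\pi(x)^{g^2}$ and $g<1$, we have $n_{c'}=n^{1+o(1)}\pi(x)^{g^2}$. Arguing as in Proposition 5.2, for $z\in B_c$,
$$\Psi(sp_z)\le s^2\int\frac{p_z^2}{N_{c'}}\le n^{o(1)}\frac{s^2e^{(1-g)^2\|x\|^2}}{n\,\pi(x)^{g^2}}=n^{-1+o(1)}s^2\pi(x)^{-g}.$$
The last step uses $2v(1-g)=g$. Every feasible $s$ is at most $n^{1+o(1)}\min(q,\pi(x))$. So each cell contributes at most $n^{1+o(1)}q^{2-g}$.

*Lower bound.* Choose $x$ with $\pi(x)=q$, let $c$ be its cube, and take $s=\min(m,n_c)=n^{1+o(1)}q$. Fix $i\in c$ and put $\xi=(2-g)x$. On the unit cube at $\xi$, the bounds on the counts give
$$N+sp_i\le n^{1+o(1)}\max_{x'}\pi(x')e^{-\|\xi-x'\|^2/2}=n^{1+o(1)}e^{-\|\xi\|^2/(2v+2)}.$$
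Integrating over this cube alone,
$$\Psi(sp_i)\ge n^{-1-o(1)}s^2\exp\Big(\frac{\|\xi\|^2}{2v+2}-\|\xi-x\|^2\Big)=n^{-1-o(1)}s^2e^{\|x\|^2/(2v+1)}=n^{1-o(1)}q^{2-g}.$$
This proves (9). ∎
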